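# Linear and Semidefinite Relaxations on the Simplex Have the Same Worst-Case Error

Claude

*Autonomous unpublished manuscript*

**Abstract** For the minimization of forms of degree $d\ge2$ on the simplex, we compute exactly the worst relative error, taken over all numbers of variables, of the linear (Pólya) relaxation and of the semidefinite relaxation of each level $l\ge0$. The two errors coincide. Their common value is asymptotic to $2d^3/(9l)$ when $d$ and $l/d^3$ tend to infinity.

**Keywords:** Global optimization of polynomials, Pólya's theorem, Sums of squares, Exact error bounds

## 1 Introduction

Faybusovich [1] gave two ways to bound from below the minimum of a form $p$ of degree $d$ on the simplex. One moves the problem to the sphere by the substitution $x_i=y_i^2$ and solves a semidefinite program based on Reznick's theorem [2]. The other is a linear relaxation based on Pólya's theorem [3], and only requires comparing coefficients. At the same level $l$, the first bound is never worse than the second, and it is much more expensive. It is natural to ask what each of them guarantees, and how much the semidefinite constraints add to the guarantee.

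The estimate for the linear relaxation in [1] involves the largest normalized coefficient $L(p)$. As noted in [1, Remark 4], for $d=2$ Bomze and de Klerk [4] have $p_{\max}$ in its place. For general $d$, de Klerk, Laurent and Parrilo [5] proved that the error is at most
$$\binom{2d-1}{d}d^d\Big(\prod_{i=1}^{d-1}\big(1-\tfrac{i}{l+d}\big)^{-1}-1\Big)(p_{\max}-p_{\min}).$$
See [6], [7] for later analyses. When the number of variables is fixed, the semidefinite relaxation converges much faster. The rate $O(l^{-2})$ is proved in [8], and the rate $O(l^{-4})$ is announced, with a formal verification, in [9]. The constants in these rates depend on the number of variables.

We answer both questions exactly when the number of variables is unrestricted. For every $d\ge2$ and $l\ge0$, the two relaxations have the same worst-case error relative to $p_{\max}-p_{\min}$, and this error is given by a finite formula. Thus semidefinite constraints do not improve the dimension-free guarantee at all, at any degree or level. We also find the asymptotics of the error for $d\to\infty$ and $l$ at least of order $d^3$. This yields the best possible dimension-free form of Pólya's theorem in terms of $p_{\max}/p_{\min}$.

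Several ingredients come from elsewhere. The extrapolation in Proposition 1 is the generalized jackknife [10]. Polynomials in $1/k$ were used in a similar way by Zhandry [11] in quantum query complexity, where they also lead to a cubic bound. Proposition 2 is a symmetrization argument of the type in [12], [13]. The graphs of Section 4 are those of Bishnoi, Ihringer and Pepe [14]. The functional we place on them is modeled on planted clique lower bounds [15], and Lemma 3 is the swap walk estimate of [16], [17].

## 2 Two Relaxations and Their Worst-Case Error

Let $H_d(R^n)$ be the space of real forms of degree $d$ in $n$ variables. Put
$$\sigma(x)=x_1+\dots+x_n,\qquad T_{n-1}=\{x\ge0:\sigma(x)=1\},\qquad \varphi(y)=(y_1^2,\dots,y_n^2).$$
For $p\in H_d(R^n)$, let $p_{\min}$ and $p_{\max}$ be its extreme values on $T_{n-1}$. Throughout, $d\ge2$, $l\ge0$ and $N=l+d$. The two bounds are
$$\lambda_l(p)=\max\{\lambda:\ \sigma^lp-\lambda\sigma^N\text{ has nonnegative coefficients}\},$$
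$$\xi_l(p)=\max\{\lambda:\ (\sigma^lp-\lambda\sigma^N)\circ\varphi\text{ is a sum of squares}\}.$$
In the notation of [1], the first is $\delta_l(p)/\omega_l(d)$, and the second is the bound $\xi_l$ for the form $p\circ\varphi$ on the sphere. Clearly
$$\lambda_l(p)\le\xi_l(p)\le p_{\min}.\tag{1}$$

Call a real univariate polynomial $Q$ *admissible* if $\deg Q\le d-1$ and $|Q(1/k)|\le1$ for $k=1,\dots,N$. Define
$$\Lambda=\Lambda(d,N)=\max\{Q(0):Q\text{ admissible}\},\qquad E=E(d,N)=\frac{\Lambda-1}{2}.$$
Linear polynomials show that $\Lambda>1$.

**Lemma 1** *We have*
$$\Lambda=\min_{K\subset\{1,\dots,N\},\ |K|=d}\ \ \sum_{k\in K}\ \prod_{j\in K\setminus\{k\}}\frac{k}{|k-j|}.\tag{2}$$
*Moreover, every admissible $Q$ satisfies $|Q|\le\Lambda$ on $[0,1/N]$.*

**Proof** By linear programming duality, $\Lambda$ is the least value of $\sum|w_k|$ over all formulas $Q(0)=\sum_{k\le N}w_kQ(1/k)$ valid for $\deg Q\le d-1$. A basic optimal solution is supported in a set $K$ of size $d$. Hence $w_k=\ell_k(0)$, where $\ell_k$ are the Lagrange polynomials for the nodes $1/k$, $k\in K$. This gives (2). The last claim holds because $|\ell_k(t)|\le|\ell_k(0)|$ for $0\le t\le1/N$. ⋄

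We can now state the main results.

**Theorem 1** *For all $d\ge2$ and $l\ge0$,*
$$\sup_{n,p}\frac{p_{\min}-\lambda_l(p)}{p_{\max}-p_{\min}}=\sup_{n,p}\frac{p_{\min}-\xi_l(p)}{p_{\max}-p_{\min}}=E(d,l+d).$$
*The suprema are over all $n$ and all $p\in H_d(R^n)$ which are not constant on $T_{n-1}$. The first one is attained with $n=l+d$.*

**Theorem 2** *For all $d\ge2$ and $l\ge0$,*
$$E(d,N)\le\sinh^2\Big(\sum_{j=1}^{d-1}\operatorname{artanh}\sqrt{j/N}\Big)\le\sinh^2\sqrt{\frac{4d^3}{9(l+1)}}.\tag{3}$$
*For every fixed $c>0$, uniformly in $N\ge cd^3$,*
$$E(d,N)=(1+o(1))\sinh^2\sqrt{\frac{2d^3}{9N}},\qquad d\to\infty.\tag{4}$$

**Corollary 1** *Let $\kappa>1$. Consider all forms $p$ of degree $d$, in any number of variables, with $p_{\min}>0$ and $p_{\max}\le\kappa p_{\min}$. The following are equivalent:*

*(i) $\sigma^lp$ has nonnegative coefficients for all such $p$;*

*(ii) $\|y\|^{2l}p(\varphi(y))$ is a sum of squares for all such $p$;*

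*(iii) $(\kappa-1)E(d,l+d)\le1$.*

*They hold if $l+1\ge\frac49d^3\kappa$. For fixed $\kappa$ and $d\to\infty$, the least $l$ for which they hold is*
$$\Big(\frac29+o(1)\Big)\frac{d^3}{\operatorname{artanh}^2(\kappa^{-1/2})}.$$

**Proof** By Theorem 1, (iii) gives $\lambda_l(p)\ge0$, which is (i). Clearly (i) implies (ii). Suppose (iii) fails. Theorem 1 provides $p$ with $p_{\min}-\xi_l(p)>(p_{\max}-p_{\min})/(\kappa-1)$. Replacing $p$ by $ap+b\sigma^d$ with $a>0$, we may assume that $p_{\min}=1$ and $p_{\max}=\kappa$. Then $\xi_l(p)<0$, so (ii) fails.

If $E=\sinh^2u$ with $u>0$, then (iii) reads $\tanh u\le\kappa^{-1/2}$. The remaining claims follow from (3), (4) and the monotonicity of $E$ in $N$. ⋄

**Remark 1** *By Theorem 1, every relaxation whose value lies between $\lambda_l$ and $\xi_l$ has the same worst-case error. This includes the second order cone relaxations with the same multiplier.*

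**Remark 2** *Formula (2) gives $E(2,N)=1/(l+1)$ and $E(3,N)=4/(l+1)$. These are the quadratic bound of [4] and the cubic bound of [5]. Both are therefore sharp even for the semidefinite relaxation.*

## 3 The Linear Relaxation on the Simplex

Write
$$\sigma^lp=\sum_{|\gamma|=N}\frac{N!}{\gamma_1!\cdots\gamma_n!}\,U_\gamma\,x^\gamma.$$
Then $\lambda_l(p)=\min_\gamma U_\gamma$.

**Proposition 1** *For each $\gamma$ there is a polynomial $Q_\gamma$ of degree at most $d-1$ such that $Q_\gamma(0)=U_\gamma$ and, for $k=1,\dots,N$, the number $Q_\gamma(1/k)$ is an average of values of $p$ on $T_{n-1}$. Consequently,*
$$p_{\min}-\lambda_l(p)\le E\,(p_{\max}-p_{\min}).\tag{5}$$

**Proof** Let $P$ be the symmetric $d$-linear form with $P(x,\dots,x)=p(x)$. Let $v_1,\dots,v_N$ be a list in which the $i$-th coordinate vector occurs $\gamma_i$ times. For a partition $\pi$ of $\{1,\dots,d\}$ into $|\pi|$ blocks, let $P_\pi$ be the average of $P(v_{i_1},\dots,v_{i_d})$ over the tuples $(i_1,\dots,i_d)$ whose pattern of equal entries is $\pi$.

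The number $U_\gamma$ is the value at $(v_1,\dots,v_N)$ of the symmetric $N$-linear form of $\sigma^lp$. Since $\sigma(v_i)=1$, it equals $P_\pi$ for the partition into singletons. Put
$$Q_\gamma(t)=\sum_\pi P_\pi\,t^{d-|\pi|}\prod_{i=1}^{|\pi|-1}(1-it).$$
Then $\deg Q_\gamma\le d-1$ and $Q_\gamma(0)=U_\gamma$.

Choose a $k$-element set $I\subset\{1,\dots,N\}$ uniformly at random, and expand $p(\frac1k\sum_{i\in I}v_i)$ by multilinearity. Exactly $k(k-1)\cdots(k-|\pi|+1)$ tuples in $I^d$ have pattern $\pi$. By symmetry, the expected value is $Q_\gamma(1/k)$.

If $p$ is not constant on the simplex, it follows that
$$\frac{p_{\max}+p_{\min}-2Q_\gamma}{p_{\max}-p_{\min}}$$
is admissible. Its value at $0$ is at most $\Lambda$, which gives (5). The constant case is trivial. ⋄

We now reverse this construction. Every polynomial of degree at most $d-1$ can be written as
$$Q(t)=\sum_{j=1}^dc_j\prod_{i=1}^{j-1}(1-it).$$
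Given a graph $G$, introduce one variable for each vertex and put $x^S=\prod_{v\in S}x_v$. Define
$$C_j(x)=j!\sum_{S\text{ a clique},\ |S|=j}x^S,\qquad p_{G,Q}=\sum_{j=1}^dc_j\,C_j\,\sigma^{d-j}.\tag{6}$$

**Proposition 2** *Suppose that the largest clique of $G$ has $N$ vertices. Then the minimum and the maximum of $p_{G,Q}$ on the simplex are the minimum and the maximum of $Q(1/k)$, $k=1,\dots,N$.*

**Proof** At the uniform distribution on a $k$-clique, $p_{G,Q}$ equals $Q(1/k)$. Take a minimizer $x$ with smallest support, and two vertices $u,v$ in this support. Vary $x_u,x_v$, keeping their sum and all other coordinates fixed. The function $\sum c_jC_j$ is not constant on this segment, since otherwise the support could be reduced.

If $u,v$ were not adjacent, the function would be affine on the segment with an interior minimum, hence constant. So the support is a clique. By symmetry the function on the segment is then $A+Bx_ux_v$, with $B\ne0$. An interior minimum forces $x_u=x_v$. Thus $x$ is uniform on a clique. The maximum is treated in the same way. ⋄

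Fix an admissible polynomial $Q_*$ with $Q_*(0)=-\Lambda$. It is not constant, and $N\ge d$. Hence, for every $G$ as in Proposition 2, the form $p=p_{G,Q_*}$ satisfies
$$-1\le p_{\min}<p_{\max}\le1.\tag{7}$$
If $G$ is the complete graph on $N$ vertices, the coefficient of $x_1\cdots x_N$ in each $C_j\sigma^{N-j}$ is $N!$. Therefore $U_{(1,\dots,1)}=\sum c_j=-\Lambda$, and (5) is an equality. This proves the part of Theorem 1 concerning $\lambda_l$.

**Remark 3** *For $l=0$ we have $\max|U_\gamma|=L(p)$. The best dimension-free constant in $L(p)\le C\max_{T_{n-1}}|p|$ is therefore*
$$\Lambda(d,d)=\frac1{d!}\sum_{k=1}^d\binom dkk^d .$$
*It grows exponentially with $d$. For polarization constants of this kind, see [18].*

## 4 The Semidefinite Relaxation on the Sphere

We keep the polynomial $Q_*$ and change the graph. We need graphs with no clique of size $N+1$ which nevertheless appear, to the relaxation of level $l$, to contain very large cliques.

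Let $q$ be an odd prime and let $\nu$ be a nonsquare in $F_q$. Equip $F_q^{N+1}$ with the bilinear form
$$\langle u,v\rangle=u_1v_1+\dots+u_Nv_N+\nu u_{N+1}v_{N+1}.$$
The vertices of $G_q$ are the lines spanned by vectors with $\langle v,v\rangle=1$. Two vertices are adjacent if they are orthogonal. The *link* of a clique $B$ is the graph induced on its common neighbors; the link of the empty clique is $G_q$. For a random variable $f$ we write $\|f\|_2=(\mathbb Ef^2)^{1/2}$. Put $\epsilon=3/\sqrt q$.

**Lemma 2** *The largest clique of $G_q$ has $N$ vertices. For $b\le N-1$, the links of all $b$-cliques have the same number $n_b\ge q^{N-b}/3$ of vertices. If $b\le N-2$ and $(u,v)$ is a uniformly random ordered edge of such a link, then for all functions $f,g$,*
$$|\mathrm{Cov}(f(u),g(v))|\le\epsilon\|f\|_2\|g\|_2.$$

**Proof** A clique of size $N+1$ would give an orthonormal basis. This is impossible because the discriminant is a nonsquare.

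The orthogonal complement $W$ of a $b$-clique is nondegenerate, has dimension $e=N+1-b$ and has nonsquare discriminant. These data determine it up to isometry. For $e\ge2$, the equation $\langle v,v\rangle=1$ has at least
$$q^{e-1}-q^{\lfloor(e-1)/2\rfloor}\ge\tfrac23q^{e-1}$$
solutions in $W$ [19, Theorems 6.26 and 6.27]. Each vertex accounts for two solutions. This proves the claim about $n_b$, and shows that $N$-cliques exist.

Let $e\ge3$, and let $A$ be the $0$–$1$ matrix of the orthogonality relation on all lines of $W$. Each row contains $(q^{e-1}-1)/(q-1)$ ones, and two different rows have $(q^{e-2}-1)/(q-1)$ ones in common. Hence $A^2$ is $q^{e-2}I$ plus a multiple of the all-ones matrix. So $A$ multiplies the length of a vector with zero sum by $q^{(e-2)/2}$.

Apply this to $f-\mathbb Ef$, extended by zero outside the link. The link is regular of degree $n_{b+1}$, so the covariance is at most $q^{(e-2)/2}n_{b+1}^{-1}\|f\|_2\|g\|_2$ in absolute value. Finally, $n_{b+1}\ge q^{e-2}/3$. ⋄

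Since the numbers $n_b$ do not depend on the clique, any subtuple of a uniformly random ordered clique in a link is again uniform.

**Lemma 3** *Let $B$ be a clique with $|B|+s+t\le N$, and let $(u_1,\dots,u_{s+t})$ be a uniformly random ordered clique in its link. Then*
$$|\mathrm{Cov}(f(u_1,\dots,u_s),\,g(u_{s+1},\dots,u_{s+t}))|\le st\,\epsilon\|f\|_2\|g\|_2.$$

**Proof** The case $st=0$ is trivial, and $s=t=1$ is Lemma 2. We use induction on $s+t$, for all $B$ at once. By symmetry assume $t\ge2$, and put $Z=u_{s+t}$. Then
$$\mathrm{Cov}(f,g)=\mathbb E\,\mathrm{Cov}(f,g\mid Z)+\mathrm{Cov}(f,\mathbb E[g\mid Z]).$$
The induction hypothesis in the link of $B\cup\{Z\}$ and the Cauchy–Schwarz inequality bound the first term by $s(t-1)\epsilon\|f\|_2\|g\|_2$. The case $(s,1)$ bounds the second by $s\epsilon\|f\|_2\|g\|_2$. ⋄

Fix $\theta>0$ and put $m_k=\theta^k/(n_0n_1\cdots n_{k-1})$ for $0\le k\le N$. Define a linear functional $\mathcal L$ on polynomials of degree at most $N$ by
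$$\mathcal L(x^\alpha)=\begin{cases}m_k&\text{if the support of }\alpha\text{ is a }k\text{-clique of }G_q,\\0&\text{otherwise.}\end{cases}$$

**Proposition 3** *If $q$ is sufficiently large in terms of $N$ and $\theta$, then $\mathcal L(x^Bh^2)\ge0$ for every set of vertices $B$ and every polynomial $h$ with $|B|+2\deg h\le N$.*

**Proof** We may assume that $B$ is a clique. Put $b=|B|$ and $j=\lfloor(N-b)/2\rfloor$. The value of $\mathcal L$ on a monomial depends only on its support and vanishes off cliques. So we may also assume that $h=\sum h_Sx^S$, where $S$ runs over the cliques of size at most $j$ in the link of $B$, the empty clique included. For vectors indexed by these cliques put
$$\|h\|^2=\sum_Sm_{b+|S|}h_S^2.$$

In the expansion of $\mathcal L(x^Bh^2)$, group the pairs $(S,T)$ according to $R=S\cap T$, $s=|S\setminus R|$ and $t=|T\setminus R|$. This gives
$$\mathcal L(x^Bh^2)=\sum_Rm_{b+|R|}\sum_{s,t=0}^{j-|R|}\frac{\theta^{s+t}}{s!\,t!}\ \mathbb E\big[h_{R\cup\{u_1,\dots,u_s\}}\,h_{R\cup\{u_{s+1},\dots,u_{s+t}\}}\big],\tag{8}$$
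where $(u_1,\dots,u_{s+t})$ is a uniformly random ordered clique in the link of $B\cup R$. Observe that $b+|R|+s+t\le N$.

Let $(Ah)_R$ be the average of $h_{R\cup\{u\}}$ over $u$ in the link of $B\cup R$, with $(Ah)_R=0$ for $|R|=j$. If each expectation in (8) is replaced by the product of the two expectations, the right side becomes $\|e^{\theta A}h\|^2$. By Jensen's inequality and the identity $m_k/n_k=m_{k+1}/\theta$,
$$\|Ah\|^2\le\frac1\theta\sum_S|S|\,m_{b+|S|}h_S^2\le\frac N\theta\|h\|^2 .$$
Hence $e^{-\theta A}$ has norm at most $e^{\sqrt{N\theta}}$, and
$$\|e^{\theta A}h\|^2\ge e^{-2\sqrt{N\theta}}\|h\|^2.\tag{9}$$

By Lemma 3, the replacement changes (8) by at most
$$N^2\epsilon\sum_Rm_{b+|R|}\Big(\sum_s\frac{\theta^s}{s!}\big(\mathbb E\,h^2_{R\cup\{u_1,\dots,u_s\}}\big)^{1/2}\Big)^2.$$
By the Cauchy–Schwarz inequality with weights $\theta^s/s!$, this is at most
$$N^2\epsilon\,e^\theta\sum_R\sum_{S\supset R}m_{b+|S|}h_S^2\le N^22^Ne^\theta\epsilon\,\|h\|^2.$$
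For large $q$ it does not exceed the right side of (9). ⋄

**Proof of Theorem 1** By (1) and Section 3, it remains to show that the second supremum is at least $E$. Fix $\theta$, take $q$ as in Proposition 3, and let $p=p_{G_q,Q_*}$.

Let $f=\sigma^lp-\xi_l(p)\sigma^N$. Then $f\circ\varphi$ is a sum of squares $g^2$ of forms of degree $N$. Sorting monomials by the parities of their exponents, write $g=\sum_By^Bh_B(\varphi(y))$. The average of $g^2$ over all sign changes of the variables is $(\sum_Bx^Bh_B^2)\circ\varphi$. Thus $f$ is a sum of terms $x^Bh^2$ with $|B|+2\deg h=N$. Proposition 3 gives $\mathcal L(f)\ge0$, that is,
$$\xi_l(p)\le\mathcal L(\sigma^lp)/\mathcal L(\sigma^N).$$

There are $n_0\cdots n_{k-1}$ ordered $k$-cliques. Hence $\mathcal L(\sigma^N)=\sum_\pi\theta^{|\pi|}$, where $\pi$ runs over the partitions of $\{1,\dots,N\}$. The value $\mathcal L(C_j\sigma^{N-j})$ is the same sum, restricted to the partitions in which $1,\dots,j$ lie in different blocks. All these sums are monic polynomials of degree $N$ in $\theta$, and they do not depend on $q$. By (6),
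$$\xi_l(p)\le\sum_jc_j+O(1/\theta)=-\Lambda+O(1/\theta).$$
In view of (7), the relative error of $\xi_l(p)$ is at least $E-O(1/\theta)$. Let $\theta\to\infty$. ⋄

**Remark 4** *Take $d=2$ and use $Q(t)=t$ in place of $Q_*$. Then $p_{G_q,Q}$ is the Motzkin–Straus form of the complement of $G_q$, whose stability number is $\alpha=N$. The same proof shows that, for every $\alpha\ge2$, the bound $\vartheta^{(\alpha-2)}$ of de Klerk and Pasechnik [20] is unbounded on graphs with stability number $\alpha$.*

## 5 Estimates of the Worst-Case Error

**Proof of (3)** Let $Q$ be admissible, let $G$ be the complete graph on $N$ vertices, and let $p=p_{G,Q}$. By Proposition 2, $|p|\le1$ on the simplex. For $t<0$, the mean of $p$ under the Dirichlet distribution with all parameters equal to $1/(N|t|)$ is
$$f(t)=\sum_{j=1}^dc_j\prod_{i=1}^{j-1}\frac{1-i/N}{1-it}.$$
Thus $|f|\le1$ on $[-\infty,0]$, while $f(1/N)=Q(0)$.

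We compare $f$ with the classical Chebyshev–Markov rational function $M$, defined by
$$M(u^2)=\frac{B(u)+B(-u)}2,\qquad B(u)=\prod_{j=1}^{d-1}\frac{1+u\sqrt j}{1-u\sqrt j}.$$
Both $f$ and $M$ are quotients of a polynomial of degree at most $d-1$ by $\prod_{j<d}(1-jt)$. Since $M(-y^2)=\cos(2\sum_j\arctan(y\sqrt j))$, the function $M$ takes the values $\pm1$ alternately at $d$ points of $[-\infty,0]$. Also
$$M(1/N)=\cosh\Big(2\sum_{j<d}\operatorname{artanh}\sqrt{j/N}\Big).$$

If $f(1/N)>M(1/N)$, choose $0<\rho<1$ so that $M-\rho f$ vanishes at $1/N$. This nonzero function also has $d-1$ negative zeros, which is too many. Hence $\Lambda\le M(1/N)$, and this is the first inequality in (3). The second follows from
$$\operatorname{artanh}\sqrt{j/N}\le\sqrt{\frac j{N-j}}\le\sqrt{\frac j{l+1}},\qquad\sum_{j<d}\sqrt j\le\frac23d^{3/2}.\quad ⋄$$

To prove (4) we put $t=y^2$ and use orthogonal polynomials on the *nodes* $y=\pm k^{-1/2}$, $k\ge1$. Let $\mu$ be the symmetric measure which gives the pair $\pm k^{-1/2}$ the mass $w_k=k^{k-1}e^{-k}/k!$. By Stirling's formula, $e^{-1}k^{-3/2}\le w_k\le k^{-3/2}$. The following is the case $\alpha=1$ of the orthogonality relation for the Tricomi–Carlitz polynomials [21].

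**Proposition 4** *The polynomials defined by $f_0=1$, $f_1=y$, $f_{j+1}=yf_j-f_{j-1}/(j+1)$ are orthogonal with respect to $\mu$, and $\int f_j^2\,d\mu=1/(j+1)!$.*

We change the normalization. Put
$$b_j=\sqrt2\,\Gamma\big(\tfrac{j+3}2\big)\big/\Gamma\big(\tfrac{j+2}2\big),\qquad s_i=\tfrac{2\sqrt2}3\,i^{3/2}.$$
The sequence $b_j$ increases and $b_jb_{j+1}=j+2$, so $j+1\le b_j^2\le j+2$. Define
$$z_{-1}=0,\qquad z_0=1,\qquad z_{j+1}=z_{j-1}+(-1)^jb_j\,y\,z_j.\tag{10}$$
Then $z_j=\pm b_0\cdots b_{j-1}f_j$, and therefore
$$\int z_j^2\,d\mu=b_0/b_j.\tag{11}$$

**Lemma 4** *(a) If $y$ is real and $b_j|y|\le1$, then $|z_j(y)|\le3$.*

*(b) Let $y=\zeta/s_m$ and $m\to\infty$. Uniformly for $i\le2m$ and for $\zeta$ in a bounded subset of the complex plane,*
$$z_{2i}(y)=\cos(s_iy)+o(1),\qquad z_{2i+1}(y)=\sin(s_iy)+o(1).$$

**Proof** (a) Put $W_i=z_i^2+z_{i-1}z_{i+1}$. By (10),
$$W_i=z_i^2+z_{i+1}^2-(-1)^ib_iyz_iz_{i+1},$$
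and $W_{i+1}$ is the same expression with $b_{i+1}$ in place of $b_i$. For $i\le j$ we get $W_i\ge(z_i^2+z_{i+1}^2)/2$, and hence $W_{i+1}\le(1+|y|(b_{i+1}-b_i))W_i$. Since $W_0=1$, it follows that $z_j^2\le2W_j\le2e<9$.

(b) The numbers $b_{2i}$, $b_{2i+1}$ and $s_{i+1}-s_i$ all equal $\sqrt{2i}+O((i+1)^{-1/2})$. So the matrix taking $(z_{2i},z_{2i-1})$ to $(z_{2i+2},z_{2i+1})$ differs from the rotation matrix with angle $(s_{i+1}-s_i)y$ by
$$O\big(|y|^2(i+1)+|y|(i+1)^{-1/2}\big).$$
These differences sum to $O(1/m)$. All the matrices have norm $1+O(|y|\sqrt{i+1})$, so their products are bounded. The claim follows by telescoping. ⋄

**Lemma 5** *Fix $0<\delta<1/2$. For large $m$ there are even polynomials $D_m$ of degree at most $2(\delta+o(1))m$ with $D_m(0)=1$, such that*
$$D_m(\zeta/s_m)\to D(\zeta)=\frac{\sin(\delta^{3/2}\zeta)}{\delta^{3/2}\zeta}$$
*locally uniformly in the complex plane, and*
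$$|z_{2i}(y)D_m(y)|\le\frac{C_\delta}{s_m|y|}\qquad\text{at all nodes }y,\text{ for }0\le i\le m.\tag{12}$$

**Proof** Let $r=\lfloor\delta m\rfloor$ and $J=\lfloor m^{3/4}\rfloor$. Let $V$ be the even polynomial of degree $2J-2$ with $V(\sin u)=(\sin Ju)^2/(J\sin u)^2$. Put
$$D_m(y)=V(y)^4\,\frac{z_{2r+1}(y)}{y\,z_{2r+1}'(0)}.$$
Here $z_{2r+1}'(0)=\sum_{i\le r}b_{2i}\sim\delta^{3/2}s_m$. The convergence follows from Lemma 4(b) and $J/s_m\to0$.

For (12) it suffices to bound $|z_{2i}z_{2r+1}|V^4$ at $y=k^{-1/2}$. If $k\ge2m+2$, this is at most $9$, by Lemma 4(a) and $0\le V\le1$. If $k<2m+2$, then (11) gives $|z_{2i}z_{2r+1}|\le1/w_k=O(m^{3/2})$, while $V^4\le(k/J^2)^4=O(m^{-2})$. ⋄

We also use two classical inequalities [22, Chapters 6 and 11]. If an entire function $F$ of exponential type at most $\tau$ is real and bounded by $1$ on the real line, then
$$|F(iv)|\le\cosh\tau v\quad(v\text{ real}),\qquad|F''(0)|\le\tau^2.\tag{13}$$

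**Proof of (4)** We must show that $\Lambda-1\sim\cosh(s_d/\sqrt N)-1$. It suffices to consider sequences with $d\to\infty$ and $s_d/\sqrt N\to a\in[0,\infty)$. Fix $0<\delta<1/2$ and put $\tau=(1+2\delta)^{3/2}$.

*Lower bound.* Let $m=\lfloor d/(1+2\delta)\rfloor$, so that $s_m/\sqrt N\to a/\tau$. Put $F(\zeta)=\cos\sqrt{\zeta^2-a^2/\tau^2}$. The function $F(\zeta)-\cos\zeta$ is even, entire of type at most $1$, and square integrable on the real line. By the Paley–Wiener theorem,
$$F(\zeta)=\int_0^1\cos(u\zeta)\,d\eta(u)$$
for a finite signed measure $\eta$. Define
$$R(y)=D_m(y)\int_0^1z_{2\lfloor mu^{2/3}\rfloor}(y)\,d\eta(u).$$
For large $d$ this is a polynomial in $y^2$ of degree at most $d-1$. Hence $\Lambda\ge R(0)/K$, where $K=\max_{k\le N}|R(k^{-1/2})|$ and $R(0)=\cosh(a/\tau)$.

By Lemmas 4 and 5, $R(\zeta/s_m)\to F(\zeta)D(\zeta)$ locally uniformly, and $R(\zeta/s_m)=O(1/|\zeta|)$ at the nodes, uniformly in $d$. Also $|FD|\le1$ on $[a/\tau,\infty)$. Therefore $K\le1+o(1)$, and
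$$\Lambda\ge\cosh(a/\tau)-o(1).\tag{14}$$

For $a=0$ we need more precision. In this case $FD=1-(\frac12+\frac{\delta^3}6)\zeta^2+\cdots$, and $|FD|<1$ for real $\zeta\ne0$. The derivatives with respect to $\zeta^2$ also converge. So $R(\zeta/s_m)$ is positive and decreasing on a fixed interval $[0,\zeta_0]$, and $|R|$ stays below a constant less than $1$ at the remaining positive nodes. For large $d$ it follows that $K=R(N^{-1/2})\le1-s_m^2/(2N)$. Thus
$$\Lambda-1\ge(\tau^{-2}-o(1))\frac{s_d^2}{2N}.\tag{15}$$

*Upper bound.* Let $Q$ be admissible with $Q(0)=\Lambda$. By (3), $\Lambda$ is bounded along our sequence. By Lemma 1, $|Q(1/k)|\le\Lambda$ for all $k\ge1$. This time put
$$R(y)=Q(y^2)D_d(y)=\sum_{i\le(1+2\delta)d}e_iz_{2i}(y).$$
By Lemma 5, $|R(y)|=O(\min\{1,1/(s_d|y|)\})$ at the nodes. Since $w_k\le k^{-3/2}$, we get $\int R^2d\mu=O(1/s_d)$. Orthogonality and (11) give
$$\sum|e_i|\le\Big(\sum e_i^2/b_{2i}\Big)^{1/2}\Big(\sum b_{2i}\Big)^{1/2}=O(1).$$

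Consider the signed measures on $[0,\tau]$ with masses $e_i$ at the points $s_i/s_d$. Every subsequence has a further subsequence on which they converge weakly to some $\eta$, and it suffices to work along the latter. By Lemma 4(b),
$$R(\zeta/s_d)\to F(\zeta)=\int_0^\tau\cos(u\zeta)\,d\eta(u)$$
locally uniformly. The points $s_d/\sqrt k$, $k\le N$, become dense in $[a,\infty)$. Since $|Q(1/k)|\le1$ for these $k$ and $|D|\le1$, we have $|F|\le1$ on $[a,\infty)$.

Apply (13) to the entire function $w\mapsto F(\sqrt{w^2+a^2})$ at $w=ia$. As $R(0)=\Lambda$, we obtain
$$\Lambda\le\cosh(\tau a)+o(1).\tag{16}$$
If $a=0$, then $0\le D_d(N^{-1/2})\le1$ for large $d$, because $D''(0)<0$. So $R(N^{-1/2})\le1$, and the second inequality in (13) gives
$$\Lambda-1\le R(0)-R(N^{-1/2})\le(\tau^2+o(1))\frac{s_d^2}{2N}.\tag{17}$$

Finally let $\delta\to0$. For $a>0$ the result follows from (14) and (16), and for $a=0$ from (15) and (17). ⋄

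**Remark 5** *Our semidefinite examples have about $q^N/2$ variables, with $q$ large. We do not determine how many variables are needed to approach the supremum in Theorem 1. The results also say nothing about forms on the sphere which are not even in each variable.*
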